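# The Limits of Tree Ensembles for Automatic Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with $O(\log n)$ hidden nodes detects a change in the mean of $n$ independent Gaussian observations once the energy of the change is a large multiple of $\log\log n$, the minimax rate. Li, Fearnhead, Fryzlewicz and Wang asked whether random forests or boosted trees could replace such a network. We answer this for classifiers that threshold a sum of trees with axis-aligned splits and arbitrary real leaf values. The sign and location of the change are unknown, and the pre-change mean is at most $\log n$ in absolute value. With $n^a$ leaves in total, the smallest detectable energy is $n^{1-a/2+o(1)}$ for $0<a<2$, and has exact order $(\log n)^{1/k}$ for $k<a<k+2$, where $k=2,4,\ldots$. With any number of trees of depth $k$ or $k+1$, for even $2\le k\le\log\log n$, it has order $k(\log n)^{1/k}$. Attaining the minimax rate takes $n^{\Theta(\log\log n)}$ leaves. The lower bounds hold for every training algorithm and every amount of training data. They follow from a theorem showing that a tree ensemble responds to small shifts in the mean as a random polynomial threshold test does, with a degree determined by its size.

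**Keywords:** Boosting; Classification; Detection boundary; Polynomial threshold functions; Random forests; Structural breaks

## 1 Introduction

When labelled sequences with and without a change are available, a change-point test can be obtained by training a classifier. Li et al. (2024) justified this approach for neural networks. They represented a pruned CUSUM test by a network with $4\lfloor\log_2 n\rfloor$ hidden nodes, and bounded the error of the empirical risk minimiser over such networks. With enough training data, their classifier detects a change in mean whose energy, the squared signal in the CUSUM statistic at the change, is at least $25\log\log n$. No test improves on this order (Liu et al., 2021; Verzelen et al., 2023).

Many practitioners would first try a random forest (Breiman, 2001) or boosted trees (Chen and Guestrin, 2016; Ke et al., 2017). Li et al. (2024, Section 7) leave open whether these would also work, and why. This paper studies the quantitative form of their question: how large must a change be for a tree ensemble of a given size or depth to detect it?

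The table gives the answer for independent standard Gaussian noise, trees that split on individual observations, and a pre-change mean in $[-\log n,\log n]$. Here $a$ is fixed and $k\ge2$ is even.

| Classifier | Order of the smallest detectable energy |
|---|---|
| Network with $O(n\log n)$ weights (Li et al., 2024) | $\log\log n$ |
| Ensemble with $n^a$ leaves, $0<a<2$ | $n^{1-a/2+o(1)}$ |
| Ensemble with $n^a$ leaves, $k<a<k+2$ | $(\log n)^{1/k}$ |
| Any number of trees of depth $k$ or $k+1$, $k\le\log\log n$ | $k(\log n)^{1/k}$ |

In particular, an ensemble with as many leaves as the network has weights needs a mid-sample jump of size $n^{-1/4-o(1)}$, whereas the network needs $n^{-1/2+o(1)}$. No ensemble of polynomial size attains the minimax rate. For a transient change lasting about $n^{3/4}$ observations, every polynomial size loses a power of $n$.

Londschien et al. (2023) use forests for change-point detection in a different way: their forests classify the individual observations of one series, and our bounds do not apply to that method. The lower bounds of Tan et al. (2022, 2024) concern the training sample size needed by particular tree-fitting procedures. Size lower bounds for thresholded sums with arbitrary weights are known in circuit complexity (Krause and Pudlák, 1997; Sherstov, 2013). Those require agreement with a given Boolean function at every input, whereas a test may use any rejection region and may err with constant probability. We know of no earlier detection boundary for tree ensembles.

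The closest work in method is that of Diakonikolas et al. (2025), who prove testing lower bounds against polynomial threshold functions for non-Gaussian component analysis. Like them, we use strong anti-concentration (Kane, 2014). Combining it with the Remez inequality gives the exact order in the degree for our problem. To pass from trees to polynomials we use random restrictions, as Gopalan and Servedio (2010) did for threshold circuits. Our Lemma A.1 is a version for biased signs of the restriction lemma of Kabanets et al. (2017), proved by the regularity argument of Diakonikolas et al. (2014) and Kane (2014). The main new step is Theorem 4.1, which converts a number of leaves into a polynomial degree with no loss in the exponent.

We write $[n]=\{1,\ldots,n\}$, $\mathbb 1\{\cdot\}$ for an indicator and $e_j$ for the $j$th standard basis vector. Limits are as $n\to\infty$. Proofs are in the appendix.

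## 2 Tree ensembles

A *tree* is a function on $\mathbb R^n$ given by a finite binary tree. Each internal node compares one coordinate with a constant, and each leaf carries a real value. The depth is the largest number of comparisons on a path from the root. Let $\mathcal T_{S,D}$ be the class of classifiers
$$h(x)=\mathbb 1\{f_1(x)+\cdots+f_M(x)>0\},$$
where $f_1,\ldots,f_M$ are trees of depth at most $D$ with at most $S$ leaves in total. Writing $S=\infty$ or $D=\infty$ removes that constraint. The class contains the usual binary classifiers produced by random forests and gradient boosting.

In their experiments, Li et al. (2024) first rescale the data by $x_i\mapsto(x_i-\min_jx_j)/(\max_jx_j-\min_jx_j)$. We let $\mathcal T^*_{S,D}$ consist of the members of $\mathcal T_{S,D}$, applied with or without this rescaling.

The data are $X=\mu+\xi$, where $\xi\sim N_n(0,I_n)$ and $\mu_i=\mu_{\rm L}\mathbb 1\{i\le\tau\}+\mu_{\rm R}\mathbb 1\{i>\tau\}$ for some $\tau\in[n-1]$. The label is $Y=\mathbb 1\{\mu_{\rm L}\ne\mu_{\rm R}\}$, and the *energy* is $(\mu_{\rm L}-\mu_{\rm R})^2\tau(n-\tau)/n$. As in Li et al. (2024), $\Theta(B)$ is the set of $(\tau,\mu_{\rm L},\mu_{\rm R})$ whose energy is zero or exceeds $nB^2$.

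An ensemble has finitely many split points, so on raw data it fails trivially when the baseline is unbounded. We therefore work on
$$\Theta_0(B)=\{(\tau,\mu_{\rm L},\mu_{\rm R})\in\Theta(B):|\mu_{\rm L}|\le\log n\},$$
and write $R(h,B)=\sup_{\Theta_0(B)}\mathbb P(h(X)\ne Y)$. Our lower bounds hold even when $\mu_{\rm L}=0$ is known.

## 3 Polynomial change-point statistics are tree ensembles

For $\gamma\in(0,1]$, let $q_\gamma$ clip each coordinate to $[-4\log n,4\log n]$ and round it to the nearest multiple of $\gamma$, breaking ties downwards. For a polynomial $F$ on $\mathbb R^n$, define
$$h_{F,\gamma}(x)=\mathbb 1\{F(q_\gamma(x))>0\ \text{ or }\ |x_n|>2\log n\}.$$

**Lemma 3.1.** *Suppose $\log n\ge3$, and $F$ has degree at most $k$ and at most $m$ monomials, where $k,m\ge1$. Then $h_{F,\gamma}\in\mathcal T_{S,k}$ with $S=m(20\gamma^{-1}\log n)^k$.*

Let $v_t$ be the CUSUM contrast at $t$. This is the unit vector with zero sum that is constant and positive on $[t]$, and constant on $[n]\setminus[t]$. The network of Li et al. (2024) thresholds $\max_{t\in T_0}|v_t^\top x|$, where
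$$T_0=\{2^j,\ n-2^j:\ 0\le j\le\lfloor\log_2(n/2)\rfloor\}.$$
We replace the maximum by $\sum_{t\in T_0}(v_t^\top x)^k$, as in sum-of-powers tests for high-dimensional means (Xu et al., 2016).

**Theorem 3.2.** *Fix $\varepsilon,\delta\in(0,1)$. There is $C=C(\varepsilon)$ such that, for all large $n$ and every even $k\in[2,\log\log n]$, some $h\in\mathcal T_{n^{k+\delta},k}$ satisfies $R(h,B)\le\varepsilon$ whenever $nB^2\ge Ck(\log n)^{1/k}$.*

Below $n^2$ leaves we use a banded quadratic form.

**Theorem 3.3.** *Fix $a\in(0,2)$ and $\varepsilon,\delta\in(0,1)$. There is $C=C(\varepsilon)$ such that, for all large $n$, some $h\in\mathcal T_{n^{a+\delta},2}$ satisfies $R(h,B)\le\varepsilon$ whenever $nB^2\ge Cn^{1-a/2}$.*

## 4 Misclassification error of tree ensemble change-point classifiers

We now show that these constructions are optimal. Since leaf values are arbitrary, the mean and variance of an ensemble's score need not say anything about its sign. We therefore study the rejection probability directly.

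**Theorem 4.1.** *Fix $\delta\in(0,1)$. There is a sequence $\varepsilon_n\to0$, depending only on $\delta$, with the following property. Let $r$ be an integer with $1\le r\le1+\log\log n$, and let $\beta\ge1/n$. Suppose $h\in\mathcal T^*_{S,D}$ depends on at most $n_h\ge1$ coordinates, that $n_h\beta^4\le n^{-\delta}$, and that*
$$D\le r\qquad\text{or}\qquad S\beta^{2(r+1)}\le n^{-\delta}.$$
*Then for every $x^\circ\in\mathbb R^n$ there is a random polynomial $Q$ on $\mathbb R^n$, of degree at most $r$, such that for $\zeta\sim N_n(0,I_n)$,*
$$\sup_{\|s\|_\infty\le\beta}\Big|\mathbb P\Big\{h\Big(x^\circ+\frac{\zeta+s}{\sqrt2}\Big)=1\Big\}-\mathbb P\{Q(s)>0\}\Big|\le\varepsilon_n .$$

The law of $Q$ does not depend on $s$. For shifts of size about $n^{-1/2}$ per observation, each additional degree thus costs a factor of $n$ in the number of leaves, however deep the trees are.

A change of unknown location has about $\log n$ weakly correlated candidate directions. The next lemma limits how well a polynomial can search among $K$ directions.

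**Lemma 4.2.** *For each $\varepsilon\in(0,1)$ there is $c_0>0$ such that the following holds. Let $k$ be even with $2\le k\le c_0\log K$, and let $\rho>0$ satisfy $\rho^2\le c_0kK^{1/k}$. Let $g\sim N_K(0,I_K)$ and $J\sim{\rm Unif}([K])$ be independent. Then every polynomial $Q$ on $\mathbb R^K$ of degree at most $k+1$ satisfies*
$$\mathbb P\{Q(g)>0\}+\mathbb P\{Q(g+\rho e_J)\le0\}+\mathbb P\{Q(g-\rho e_J)\le0\}\ge1-\varepsilon.\tag{1}$$

Together these give our main result. In all our lower bounds, the prior gives probability $1/3$ each to an upward change, a downward change and no change. An error of $1/3$ is therefore achieved by ignoring the data.

**Theorem 4.3.** *Fix $\varepsilon,\delta\in(0,1)$. There is $c=c(\varepsilon,\delta)>0$ such that the following holds for all large $n$ and every even $k\in[2,\log\log n]$. If*
$$0<nB^2\le ck(\log n)^{1/k},$$
*then there is a prior $\pi_0$ on $\Theta_0(B)$, with $\mu_{\rm L}=0$, under which*
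$$\mathbb P(h(X)\ne Y)\ge\tfrac13-\varepsilon\qquad\text{for every }h\in\mathcal T^*_{n^{k+2-\delta},\infty}\cup\mathcal T^*_{\infty,k+1}.$$

The prior does not depend on $h$. The bound therefore holds, conditionally on the training data, for any ensemble in these classes fitted independently of the test sequence. Below $n^2$ leaves, a polynomial loss occurs even when the location is known.

**Theorem 4.4.** *Fix $a\in(0,2)$ and $\delta\in(0,1)$, and let $0<nB^2\le n^{1-a/2-\delta}$. Take $\tau=\lfloor n/2\rfloor$, $\mu_{\rm L}=0$ and $\mu_{\rm R}\sim{\rm Unif}\{-3B,0,3B\}$. Then $\mathbb P(h(X)\ne Y)\ge1/3-o(1)$, uniformly over $h\in\mathcal T_{n^a,\infty}$. If $a\ge1$, this also holds over $\mathcal T^*_{n^a,\infty}$.*

Say that a class has *detection boundary of order $r_n$* if for each $\varepsilon>0$ there are $c,C>0$ such that, for large $n$, $\inf_hR(h,B)$ is at least $1/3-\varepsilon$ when $nB^2\le cr_n$ and at most $\varepsilon$ when $nB^2\ge Cr_n$.

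**Corollary 4.5.** *Let $k\ge2$ be even.*

*(a) Uniformly in $k\le\log\log n$, both $\mathcal T_{\infty,k}$ and $\mathcal T_{\infty,k+1}$ have detection boundary of order $k(\log n)^{1/k}$.*

*(b) For fixed $a\in(k,k+2)$, the class $\mathcal T_{n^a,\infty}$ has detection boundary of order $(\log n)^{1/k}$.*

*(c) Fix $a\in(0,2)$ and $b\in\mathbb R$, and let $nB^2=n^b$. The infimum of $R(h,B)$ over $\mathcal T_{n^a,\infty}$ tends to zero if $b>1-a/2$, and is at least $1/3-o(1)$ if $b<1-a/2$.*

*(d) Fix $C>0$ and let $nB^2=C\log\log n$. There is $\theta=\theta(C)>0$ such that, for large $n$, every ensemble with $R(h,B)\le1/4$ has at least $n^{\theta\log\log n}$ leaves and contains a tree of depth at least $\theta\log\log n$. If $C$ is large enough, $n^{1+\log\log n}$ leaves and depth $\log\log n$ suffice.*

## 5 Beyond a single change in mean

The loss in Theorem 4.3 is a power of the number of candidate directions. It becomes a power of $n$ if the mean soon returns to its baseline.

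Let $m=\lfloor n^{3/4}\rfloor$ and $\mu_i=\phi\,\mathbb 1\{\tau<i\le\tau+m\}$, with $\tau\in[n-m]$ and $Y=\mathbb 1\{\phi\ne0\}$. Consider the test that rejects when some sum of $m$ consecutive observations, starting after time 1, exceeds $2\sqrt{m\log n}$ in absolute value. By the construction in Li et al. (2024, Lemma 3.1), it is a network with at most $2n-2$ hidden nodes. A union bound shows that its error is at most $1/n$ when $\phi=0$ or $m\phi^2\ge16\log n$.

**Theorem 5.1.** *Fix an even $k\ge2$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $n$ and $0<E\le cn^{1/(4k)}$, there is a prior on $(\tau,\phi)$ with $m\phi^2\in\{0,E\}$ under which every $h\in\mathcal T^*_{n^{k/2},\infty}$ has $\mathbb P(h(X)\ne Y)\ge1/3-\varepsilon$.*

## 6 Discussion

A CUSUM test first aggregates many weak observations, and then applies a non-linear operation to the aggregates. A hidden layer works in the same order. A tree ensemble aggregates only at its final step, so it must expand that operation into interactions between observations. An unknown sign forces interactions of order two. Searching over locations at the minimax rate forces interactions of order $\log\log n$.

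The obstacle disappears when aggregates are supplied as features. Given $(v_t^\top x)_{t\in T_0}$, the pruned CUSUM test is a thresholded sum of $2|T_0|$ stumps. In this problem, trees can match the network if the analyst provides the statistics that the network is able to learn.

Our results have several limits. They are asymptotic, and the error terms in Theorem 4.1 decay too slowly to give numerical bounds at moderate $n$. The upper bounds show that good ensembles exist, but not that greedy training finds them. We do not determine the exact order of the boundary at the transition sizes $n^{k+o(1)}$ with $k$ even. Oblique splits, preprocessing other than min–max rescaling, and multi-class rules that compare several scores are not covered.

## Appendix A. Proofs

All $o(1)$ terms are uniform in $k$, $r$, $h$ and the model parameters, within the stated ranges.

### A.1 Results used from the literature

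**(F1)** If $(y,y')$ is bivariate normal with correlation $\varrho$, then square-integrable functions of $y$ and of $y'$ have correlation at most $|\varrho|$ in absolute value (Gebelein, 1941).

**(F2)** Let $p$ be a univariate polynomial of degree at most $k$. If a measurable subset $E$ of an interval $I$ has at least half its length, then $\sup_I|p|\le8^k\sup_E|p|$ (Remez). If $|u|\ge\ell>0$, then $|p(u)|\le(2|u|/\ell)^k\sup_{[-\ell,\ell]}|p|$ (Chebyshev). See Borwein and Erdélyi (1995).

**(F3)** Let $Q\ne0$ be a polynomial of degree at most $d$, and let $g,g'$ be independent standard normal vectors. For a universal $C$ and all $t>0$,
$$\mathbb P\{|Q(g)|\le t(\mathbb EQ(g)^2)^{1/2}\}\le Cdt^{1/d},\qquad \mathbb P\{|Q(g)|\le t|g'^\top\nabla Q(g)|\}\le Cd^2t.$$
These are due to Carbery and Wright (2001) and Kane (2014, Lemma 9 of the arXiv version), respectively.

Next, let $z_i\in\{-1,1\}$ be independent with $|\mathbb Ez_i|\le1/2$, and let $\chi_i$ be $z_i$ standardised. For $p=\sum_T\hat p_T\prod_{i\in T}\chi_i$ of degree at most $d$, put $\|p\|^2=\mathbb Ep^2$ and ${\rm Inf}_i(p)=\sum_{T\ni i}\hat p_T^2$. Then $\sum_i{\rm Inf}_i(p)\le d\|p\|^2$.

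**(F4)** $\mathbb Ep^4\le36^d\|p\|^4$ (O'Donnell, 2014, Chapter 10).

**(F5)** If ${\rm Var}(p)>0$ and $\max_i{\rm Inf}_i(p)\le t\,{\rm Var}(p)$, then replacing the $\chi_i$ by independent standard normals changes the distribution function of $p$ by at most $Cdt^{1/(8d)}$ (Mossel et al., 2010, Theorem 2.1).

### A.2 The proof of Lemma 3.1

Each coordinate of $q_\gamma(x)$ is a step function taking at most $9\gamma^{-1}\log n$ values. Each monomial of $F(q_\gamma(x))$ is therefore a linear combination of at most $(9\gamma^{-1}\log n)^k$ products of at most $k$ indicators $\mathbb 1\{x_i>c\}$. Such a product is a tree of depth at most $k$ with at most $k+1\le2^k$ leaves.

Since $F\circ q_\gamma$ is bounded, two stumps with large leaf values implement the condition on $x_n$. The total number of leaves is at most $m(18\gamma^{-1}\log n)^k+4\le S$. ∎

We record two facts for the next two proofs. First, the condition $|X_n|>2\log n$ has probability $o(1)$ when $Y=0$, and probability $1-o(1)$ when $|\mu_{\rm R}|>3\log n$. We may thus assume $|\mu_{\rm R}|\le3\log n$, and ignore both this condition and the clipping at a cost of $o(1)$.

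Second, unclipped rounding is $x\mapsto x+e(x)$ with $|e|\le\gamma/2$, and
$$\Big|\frac{d}{du}\mathbb E\,e(u+\xi_1)\Big|=|\mathbb E\{\xi_1e(u+\xi_1)\}|\le\gamma/2.\tag{2}$$

### A.3 The proof of Theorem 3.2

With $\ell_t=\log\{t/(n-t)\}$, direct calculation gives $v_s^\top v_t=e^{-|\ell_s-\ell_t|/2}$. Within each of the two dyadic sequences forming $T_0$, consecutive values of $\ell_t$ differ by at least $\log2$. Hence $\sum_{t\in T_0}v_s^\top v_t\le4/(1-2^{-1/2})<14$ for every $s$.

If $\tau\le n/2$, some $t_0\in T_0$ lies in $(\tau/2,\tau]$, and then $(v_{t_0}^\top v_\tau)^2\ge1/3$. The case $\tau>n/2$ is symmetric. So when $Y=1$ we have $|v_{t_0}^\top\mu|\ge B\sqrt{n/3}$.

Set
$$G(y)=\sum_{t\in T_0}(y_t^k-\mathbb E\xi_1^k),\qquad\lambda=\{14|T_0|(2k)^k/\varepsilon\}^{1/2},\qquad\gamma=e^{-\sqrt{\log n}}.$$
Take $h=h_{F,\gamma}$ with $F(x)=G((v_t^\top x)_{t\in T_0})-2\lambda$. This polynomial has at most $(n+1)^k$ monomials, so by Lemma 3.1, $h$ has at most $n^{k+o(1)}$ leaves.

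Let $y_t=v_t^\top X$. Since $|y_t|$ stochastically dominates $|\xi_1|$, the quantile transform gives a function $w_t$ of $y_t$ that has the law of $|\xi_1|$ and satisfies $w_t\le|y_t|$. Equality holds when $Y=0$. By (F1), ${\rm Var}\,G(w)\le14|T_0|\mathbb E\xi_1^{2k}\le\varepsilon\lambda^2$, so
$$\mathbb P\{|G(w)|>\lambda\}\le\varepsilon.\tag{3}$$

Let $y_t'$ be $v_t^\top$ applied to the rounded data. By (2), $y'_t-y_t$ has mean at most $\gamma|v_t^\top\mu|$ in absolute value. Its variance is at most $\gamma^2$. Since $|T_0|=O(\log n)$, Chebyshev's inequality shows that with probability $1-o(1)$, for all $t\in T_0$,
$$|v_t^\top\xi|\le\log n,\qquad w_t\le\log n,\qquad|y_t'-y_t|\le\gamma(|y_t|+2\log n).$$

Put $\bar y_t=\min(|y_t|,\log n)$. On this event $\bar y_t\ge w_t$ and $|y'_t|\ge\bar y_t-3\gamma\log n$. When $Y=0$, we also have $|y_t'|\le w_t+3\gamma\log n$. As $|T_0|k\gamma(2\log n)^k\to0$, it follows that
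$$G(y')\le G(w)+o(1)\ \text{ if }Y=0,\qquad G(y')\ge G(w)+\bar y_{t_0}^k-w_{t_0}^k-o(1)\ \text{ if }Y=1.$$
By (3), the error when $Y=0$ is at most $\varepsilon+o(1)$.

Suppose $Y=1$. With probability at least $1-2\varepsilon$, both $w_{t_0}$ and $|v_{t_0}^\top\xi|$ are at most $\varepsilon^{-1/2}$. Now $(4\lambda)^{1/k}\le C'(\varepsilon)\sqrt k(\log n)^{1/(2k)}=o(\log n)$. For $C$ large, we therefore have $\bar y_{t_0}\ge(4\lambda)^{1/k}+w_{t_0}$ on this event, so $\bar y_{t_0}^k-w_{t_0}^k\ge4\lambda$. By (3), $G(y')>2\lambda$ with probability at least $1-3\varepsilon-o(1)$. Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ∎

### A.4 The proof of Theorem 3.3

Let $\gamma=1$, $H=\lfloor n^{\min(a,1)}/2\rfloor$ and $\ell=\lceil n^{\max(a-1,0)}\rceil$. For large $n$ we have $n^a/4\le H\ell\le n^a$, and $H/\ell$ grows as a positive power of $n$.

For $i\in[H]$, let $\Delta_i$ be the rounded value of $X_i$ minus that of $X_{n+1-i}$. These variables are independent, with variances at most 5. Their mean is a common value $\nu$ for $i\le\tau':=\min(\tau,n-\tau,H)$, and is zero for $i>\tau'$. If $Y=0$ then $\nu=0$. If $Y=1$, then (2) gives $|\nu|\ge|\mu_{\rm L}-\mu_{\rm R}|/2$, and hence $\nu^2\tau'\ge B^2H/4$.

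With $\ell_j=\min(j-1,\ell)$, define
$$Z=\sum_{j=2}^H\frac{\Delta_j}{\ell_j}\sum_{i=j-\ell_j}^{j-1}\Delta_i=\frac12\Delta^\top W\Delta.$$
The symmetric matrix $W$ has zero diagonal, non-negative entries and row sums at most $2+\log n$. For large $n$, $\sum_{i<j}W_{ij}^2=\sum_j\ell_j^{-1}\le\sigma^2:=2H/\ell$. Separating the linear and quadratic parts of $Z$ in the centred variables gives
$$\mathbb EZ=\nu^2(\tau'-1),\qquad{\rm Var}\,Z\le25\sigma^2+5(2+\log n)^2\nu^2\tau'.$$

We declare a change when $Z>\lambda:=5\sigma/\sqrt\varepsilon$. This polynomial has at most $5n^a$ monomials, so Lemma 3.1 gives the required size. When $Y=0$, the error is at most $\varepsilon+o(1)$.

When $Y=1$ and $B^2\ge Cn^{-a/2}$, we have $\nu^2\tau'\ge C\sigma/12$. Since $|\nu|=O(\log n)$, this forces $\tau'\ge2$. Thus $\mathbb EZ\ge\nu^2\tau'/2\ge2\lambda$ for $C\ge240/\sqrt\varepsilon$. Chebyshev's inequality gives $\mathbb P(Z\le\lambda)\le4\,{\rm Var}\,Z/(\mathbb EZ)^2\le\varepsilon+o(1)$. Now replace $\varepsilon$ by $\varepsilon/2$. ∎

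### A.5 Auxiliary lemma

In this subsection and the next, $d=\lceil\sqrt{\log n}\rceil$ and $\eta=\exp\{-(\log n)^{3/4}\}$.

**Lemma A.1.** *Let $R$ be a random subset of a finite index set, and let the pairs $(z_i,\mathbb 1\{i\in R\})$ be independent. Suppose $z_i\in\{-1,1\}$, $|\mathbb Ez_i|\le1/2$ and $\mathbb P(i\in R)=\eta$. For a multilinear polynomial $p$ of degree at most $d$, put $V={\rm Var}\{p(z)\mid R,(z_i)_{i\notin R}\}$. Then*
$$\mathbb P\{V\le\eta^{1/2}p(z)^2\}=1-o(1),$$
*uniformly over the index set, the distributions and $p$.*

*Proof.* Put $\alpha=\eta^{1/4}$, and call $p$ *regular* if $\max_i{\rm Inf}_i(p)\le\alpha\|p\|^2$.

*Step 1: a regular polynomial is rarely small.* We claim that a regular $p$ satisfies
$$\mathbb P\{p(z)^2<\eta^{1/4}\|p\|^2\}=o(1).\tag{4}$$
This is trivial for $p=0$. If ${\rm Var}(p)\le\sqrt\alpha\|p\|^2$, it follows from Chebyshev's inequality. Otherwise (F5) applies with $t=\sqrt\alpha$. With (F3), it bounds the probability by $O(d\alpha^{1/(16d)}+d\eta^{1/(8d)})=o(1)$.

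*Step 2: revealing a few signs makes $p$ regular.* If $p$ is not regular, reveal the signs with ${\rm Inf}_i(p)>\alpha^3\|p\|^2$. There are at most $d\alpha^{-3}$ of them. Let $p'$ be the resulting polynomial in the other signs.

The quantities $\|p'\|^2$ and ${\rm Inf}_i(p')$, for unrevealed $i$, are sums of squares of polynomials of degree at most $d$ in the revealed signs. Their means are $\|p\|^2$ and ${\rm Inf}_i(p)$. By (F4) and Minkowski's inequality, each has second moment at most $36^d$ times its squared mean. The Paley–Zygmund and Markov inequalities give
$$\mathbb P\{\|p'\|^2\ge\|p\|^2/2\}\ge\frac{36^{-d}}4,\qquad\mathbb P\Big\{\max_i{\rm Inf}_i(p')>\frac\alpha2\|p\|^2\Big\}\le4\cdot36^dd\alpha.$$
For large $n$, therefore, $p'$ is regular with probability at least $36^{-d}/8$.

Repeat this until the polynomial is regular, for at most $8\cdot36^d\lceil\log n\rceil$ rounds. The procedure ends at a regular polynomial $p^*$ with probability at least $1-1/n$. The revealed set $H$ is a function of $z$, and $|H|\le e^{O(d)}\eta^{-3/4}$. Since $\mathbb P(i\in R\mid z)\le4\eta$, we have $\mathbb P(H\cap R\ne\emptyset)=o(1)$.

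*Step 3: the remaining variance is small.* Condition on $H$ and its signs, with $p^*$ regular, and on $H\cap R=\emptyset$. The pairs outside $H$ retain their original law, and $p(z)=p^*(z)$. Apply the Efron–Stein inequality given $R$ and $(z_i)_{i\notin R}$. As $\partial_ip^*$ does not involve $z_i$,
$$\mathbb EV\le\sum_i\mathbb E\{\mathbb 1\{i\in R\}(\partial_ip^*)^2\}=\eta\sum_i\frac{{\rm Inf}_i(p^*)}{{\rm Var}(z_i)}\le2\eta d\|p^*\|^2.$$
So $V\le\eta^{3/4}\|p^*\|^2$ with probability at least $1-2d\eta^{1/4}$. Combining this with (4) for $p^*$ proves the lemma. ∎

### A.6 The proof of Theorem 4.1

Put $A=\log n$, $w=\lfloor\log^2n\rfloor$ and $\bar b=A\beta\eta^{-3}$. Since $\beta\le n^{-\delta/4}$, for large $n$ we have $\bar b\le1/2$ and $6w\bar b^2\le1/2$. Fix $s$ with $\|s\|_\infty\le\beta$, and let $b=A\eta^{-3}s$.

*Step 1: placing the shift in a few random signs.* Let $\varphi$ be the standard normal density and $\psi(x)=x\mathbb 1\{|x|\le A\}$. Independently for each $i$, draw $\zeta_i^{+1}$ and $\zeta_i^{-1}$ from the densities $(1+\psi/A)\varphi$ and $(1-\psi/A)\varphi$.

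Independently of these, draw $U_i\sim{\rm Unif}[0,1]$, and set $R_j=\{i:U_i\le\eta^j\}$ for $j=1,2,3$. Given all these variables, draw independent signs $z_i$ with means $b_i\mathbb 1\{i\in R_3\}$.

Then $\mathbb Ez_i=As_i$, so the variables $\zeta_i^{z_i}$ are independent with densities $(1+s_i\psi)\varphi\ge\varphi/2$. Their squared Hellinger distances from $N(s_i,1)$ are at most
$$2\mathbb E\big\{e^{s_i\zeta_1-s_i^2/2}-1-s_i\psi(\zeta_1)\big\}^2\le4(e^{s_i^2}-1-s_i^2)+4s_i^2\mathbb E\big(\zeta_1^2\mathbb 1\{|\zeta_1|>A\}\big)\le4\beta^4+n^{-2}.$$
Sum this over the coordinates on which $h$ depends. At a cost of $o(1)$, we may then replace the input of $h$ by $\tilde X=x^\circ+(\zeta_i^{z_i})_{i\in[n]}/\sqrt2$.

If $h$ rescales its input, compute the minimum and maximum over $i\notin R_1$ only. The two extreme coordinates of $\tilde X$ are determined by $(z,\zeta^{\pm1})$, and $\mathbb P(i\in R_1\mid z,\zeta^{\pm1})\le4\eta$. So this modification matters with probability at most $8\eta$. If fewer than two indices lie outside $R_1$, set the score to zero.

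Let $\mathcal F_j$ be generated by $\zeta^{\pm1}$, the sets $R_1,\ldots,R_j$ and $(z_i)_{i\notin R_j}$. The joint law of the variables generating $\mathcal F_3$ does not depend on $s$.

*Step 2: reducing the degree.* Given $\mathcal F_1$, the event that $\tilde X$ reaches leaf $l$ is either impossible or prescribes the signs in a set $I_l\subseteq R_1$. Delete the impossible leaves and those with $|I_l|>w$.

If $D\le r$, then $|I_l|\le r\le\min(w,d)$ for every leaf. Otherwise $S\le n^{2(r+1)}$, so $\log S=O(\log n\log\log n)$. In that case a deleted leaf is reached with probability at most $S(3/4)^w=o(1)$. Also, some retained leaf has $|I_l\cap R_2|>d$ with probability at most $S(w\eta)^{d+1}=o(1)$.

For $j=2,3$, let $p_j$ be the score from the retained leaves, written as a multilinear polynomial in $(z_i)_{i\in R_j}$ with $\mathcal F_j$-measurable coefficients. Thus $p_2(z)=p_3(z)$. With probability $1-o(1)$, we have $h(\tilde X)=\mathbb 1\{p_3(z)>0\}$ and $\deg p_2\le d$.

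Apply Lemma A.1 to $p_2$, conditionally on $\mathcal F_2$ and with $R=R_3$. It gives
$$V:={\rm Var}\{p_3(z)\mid\mathcal F_3\}\le\eta^{1/2}p_3(z)^2\quad\text{with probability }1-o(1).\tag{5}$$

*Step 3: truncating at degree $r$.* Let $p_3^{\le r}$ consist of the monomials of $p_3$ of degree at most $r$, and define
$$Q(x)=p_3^{\le r}(A\eta^{-3}x).$$
Its coefficients are functions, not involving $s$, of the variables generating $\mathcal F_3$. Hence its law does not depend on $s$.

Expand about $b$, writing $p_3(x)=\sum_Tc_T\prod_{i\in T}(x_i-b_i)$. Then
$$c_\emptyset=\mathbb E\{p_3(z)\mid\mathcal F_3\},\qquad V\ge\sum_{T\ne\emptyset}(3/4)^{|T|}c_T^2.$$
Truncation leaves each term with $|T|\le r$ unchanged, and these terms sum to $c_\emptyset$ at $x=b$. A term with $|T|>r$, once truncated, is at most $|c_T|(2\bar b)^{|T|}$ in absolute value at $x=b$.

If $D\le r$, there are no terms of the second kind, and $Q(s)=c_\emptyset$. Otherwise, note that $c_T\ne0$ only if $T$ lies in some retained $I_l$. There are at most $Sw^j$ such sets of size $j$. By the Cauchy–Schwarz inequality,
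$$(Q(s)-c_\emptyset)^2\le V\sum_{j>r}S(6w\bar b^2)^j\le2VS\beta^{2(r+1)}(6wA^2\eta^{-6})^{r+1}\le Vn^{-\delta+o(1)}\le V.$$

In both cases $\mathbb E\{(p_3(z)-Q(s))^2\mid\mathcal F_3\}\le2V$. By Markov's inequality and (5), with probability $1-o(1)$,
$$(p_3(z)-Q(s))^2\le\eta^{-1/4}V\le\eta^{1/4}p_3(z)^2.$$
On this event, $Q(s)>0$ if and only if $p_3(z)>0$. ∎

### A.7 The proof of Lemma 4.2

We may assume $Q\ne0$. Below, $C$ denotes universal constants, while $C_1$ and $C_2$ depend only on $\varepsilon$. Put $L=2\sqrt{k/\varepsilon}$ and $\vartheta=C_1^kK^{-1/2}$.

Let $p(t)$ be $Q(g)$ with the $J$th coordinate of $g$ replaced by $t$. The polynomial $p$ is independent of $g_J\sim N(0,1)$.

Given $g$, the event $|g'^\top\nabla Q(g)|\ge\|\nabla Q(g)\|_2/2$ has probability at least $1/2$. So (F3) gives $\mathbb P\{\|\nabla Q(g)\|_2>M|Q(g)|\}\le Ck^2/M$ for all $M>0$. Averaging over $J$ and integrating this tail bound,
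$$\mathbb P\{|p'(g_J)|>\vartheta|p(g_J)|\}\le\mathbb E\min\Big\{1,\frac{\|\nabla Q(g)\|_2^2}{K\vartheta^2Q(g)^2}\Big\}\le\frac{2Ck^2}{C_1^k}.$$

The normal density is at least $e^{-2k/\varepsilon}/\sqrt{2\pi}$ on $[-L,L]$. Take $C_1$ large. By Markov's inequality, with probability at least $1-\varepsilon/2$ we have $|p'|\le\vartheta|p|$ on a subset of $[-L,L]$ of at least half its length. Also, $|g_J|\le L/2$ with probability at least $1-\varepsilon/2$. We work on the intersection of these events.

Write $\|\cdot\|_L$ for the supremum norm on $[-L,L]$. Since $\deg p'\le k$, (F2) gives $\|p'\|_L\le8^k\vartheta\|p\|_L$. If $c_0$ is small enough, the assumptions on $k$ and $\rho$ imply
$$4L\,8^k\vartheta\max(1,4\rho/L)^k\le C_2^k\max\{e^{-k/(2c_0)},c_0^{k/2}\}\le1.\tag{6}$$
In particular $2L\|p'\|_L\le\|p\|_L/2$, so $|p(g_J)|\ge\|p\|_L/2$.

The polynomial $P(u)=p(g_J+u)+p(g_J-u)-2p(g_J)$ is even, so its degree is at most $k$. It is bounded by $L\|p'\|_L$ on $[-L/2,L/2]$. By (F2) and (6),
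$$|P(\rho)|\le2L\,8^k\vartheta\max(1,4\rho/L)^k|p(g_J)|\le|p(g_J)|.$$
Thus $Q(g)\le0$ implies $Q(g+\rho e_J)+Q(g-\rho e_J)\le0$. With probability at least $1-\varepsilon$, therefore, one of the three events in (1) occurs. ∎

### A.8 The proof of Theorem 4.3

*Step 1: the prior.* Put
$$\delta'=\frac{\delta}{4(k+2)},\qquad K=\lfloor\delta'\log_2n\rfloor,\qquad n_j=2^{\lfloor\log_2n\rfloor-j}\quad(j\in[K]).$$
Then $n^{1-\delta'}/2\le n_j\le n/2$. Let $u_j=n_j^{-1/2}(\mathbb 1\{i>n-n_j\})_{i\in[n]}$ and $U=(u_1,\ldots,u_K)$. Since $u_i^\top u_j=2^{-|i-j|/2}$, the row sums of $U^\top U$ are below 6. Hence $UU^\top\preceq6I_n$.

Draw $J\sim{\rm Unif}([K])$ and $\kappa\sim{\rm Unif}\{-1,0,1\}$ independently. Set $\tau=n-n_J$ and $\mu=2\kappa B\sqrt n\,u_J$. When $\kappa\ne0$, the energy is $4B^2\tau\ge2nB^2$, so this defines a prior on $\Theta_0(B)$. Put $\rho^2=48nB^2$.

*Step 2: inequality (1) holds.* Let $c_0$ be as in Lemma 4.2. For large $n$ we have $K\ge\delta\log n/(16k)\ge\sqrt{\log n}$, and so $K^{1/k}\ge(\sqrt\delta/8)(\log n)^{1/k}$. If $k\le c_0\log K$, Lemma 4.2 therefore applies once $c$ is small.

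If $k>c_0\log K$, then $k(\log n)^{1/k}\le2e^{2/c_0}\log K$, so $\rho^2\le\frac12\log K$ for small $c$. The $\chi^2$-divergence of the law of $g+\rho e_J$ from that of $g$ is $(e^{\rho^2}-1)/K=o(1)$. In this case (1) holds for every measurable $Q$.

*Step 3: splitting the noise.* Take independent $g\sim N_K(0,I_K)$, $\zeta\sim N_n(0,I_n)$ and $x^\circ\sim N_n(0,I_n/2-UU^\top/12)$, all independent of $(J,\kappa)$. We may write $\xi=x^\circ+\zeta/\sqrt2+Ug/\sqrt{12}$, so that
$$X=x^\circ+\frac{\zeta+s}{\sqrt2},\qquad s=\frac{Uy}{\sqrt6},\qquad y=g+\kappa\rho e_J.\tag{7}$$

Let $\beta=n^{-1/2+\delta'}$. With probability $1-o(1)$ we have $\|y\|_\infty\le\log n$, and then $\|s\|_\infty\le(\log n)^2n^{-1/2+\delta'/2}\le\beta$. Moreover,
$$n\beta^4\le n^{-3/4},\qquad n^{k+2-\delta}\beta^{2(k+2)}=n^{-\delta/2}.$$
Theorem 4.1 thus applies to $h$, with $r=k+1$ and with $\delta/2$ in place of $\delta$.

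Condition on $x^\circ$, and draw the corresponding polynomial $Q$ independently of $(g,J,\kappa)$. Given $Q$, the map $\tilde Q(y)=Q(Uy/\sqrt6)$ is a polynomial of degree at most $k+1$. Up to $o(1)$, the conditional error of $h$ is
$$\tfrac13\big[\mathbb P\{\tilde Q(g)>0\}+\mathbb P\{\tilde Q(g+\rho e_J)\le0\}+\mathbb P\{\tilde Q(g-\rho e_J)\le0\}\big].$$
By (1) this is at least $(1-\varepsilon)/3$. Integrating over $x^\circ$ proves the theorem. ∎

### A.9 The proof of Theorem 4.4

Write $X=x^\circ+(\zeta+s)/\sqrt2$ with $x^\circ\sim N_n(0,I_n/2)$ and $s=\sqrt2\mu$. Then $s$ is uniform on a set $\{-s_0,0,s_0\}$, where $\|s_0\|_\infty\le\beta:=5n^{-a/4-\delta/2}$.

In both cases of the theorem, $h$ depends on at most $n^a$ coordinates, and $n^a\beta^4\le n^{-\delta}$ for large $n$. Conditionally on $x^\circ$, Theorem 4.1 applies with $r=1$.

An affine $Q$ satisfies $Q(s_0)+Q(-s_0)=2Q(0)$. So at least one of $Q(0)>0$, $Q(s_0)\le0$ and $Q(-s_0)\le0$ holds, and the error is at least $1/3-\varepsilon_n$. ∎

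### A.10 The proof of Corollary 4.5

Parts (a) and (b) follow from Theorems 3.2 and 4.3. For (b), take $\delta<\min(a-k,k+2-a)$. The prior in Theorem 4.4 is supported on $\Theta_0(B)$, so (c) follows from that theorem and from Theorem 3.3 applied with a slightly smaller $a$.

For (d), if $k/\log\log n\to\theta\in(0,1]$, then
$$k(\log n)^{1/k}=(\theta e^{1/\theta}+o(1))\log\log n.$$
Take $c$ from Theorem 4.3 with $\varepsilon=1/20$ and $\delta=1/2$. Choose $\theta<1$ so small that $c\theta e^{1/\theta}>C$, and let $k$ be the smallest even integer that is at least $\theta\log\log n$. This gives both lower bounds. For the converse, apply Theorem 3.2 with the largest even $k\le\log\log n$. ∎

### A.11 The proof of Theorem 5.1

Let $K=\lfloor n^{1/4}/2\rfloor$, and let $u_j=m^{-1/2}(\mathbb 1\{jm<i\le(j+1)m\})_{i\in[n]}$ for $j\in[K]$. These vectors are orthonormal. Draw $J$ and $\kappa$ as in Section A.8, and set $\mu=\kappa\sqrt E\,u_J$. Then (7) holds with $\rho^2=12E$.

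For small $c$ and large $n$, Lemma 4.2 applies and $\rho\le n^{1/16}$. With probability $1-o(1)$,
$$\|s\|_\infty\le\frac{\rho+\log n}{\sqrt{6m}}\le\beta:=n^{-5/16}.$$
Since $n\beta^4=n^{-1/4}$ and $n^{k/2}\beta^{2(k+2)}\le n^{-5/4}$, Theorem 4.1 applies with $r=k+1$ and $\delta=1/4$. The last paragraph of Section A.8 now gives the result. ∎
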